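# Extremal Specious Clusters Formed by Graph-Theoretic Cluster Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $k\ge3$. Day showed that the flat cluster methods $B_k$ and $\kappa_k$ can return a cluster in which no two points are adjacent. His example on $p$ points has such a cluster with on the order of $\sqrt p$ points. I show that, for fixed $k$, the largest possible size is linear in $p$. Up to an additive constant it is $2p/11$ for $\kappa_3$, $(k-1)p/(3k-1)$ for $\kappa_k$ with $k\ge4$, $p/10$ for $B_3$, and $3p/19$ for $B_4$. For $B_k$ with $k\ge5$ the coefficient is not determined. The size is always less than $p/2$, and it exceeds $(2/5-\varepsilon)p$ when $k$ is large in terms of $\varepsilon$ and $p$ is large in terms of $k$. I also find the least number of points for which a $B_k$ cluster can depend on a line at a given positive distance from it.

## 1. INTRODUCTION AND SUMMARY

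Let $G$ be a graph whose points are objects to be classified and whose lines join similar objects. A flat cluster method, in the sense of Jardine and Sibson [11], adds lines to $G$ until a prescribed condition holds. It then reports as clusters the cliques, or maximal complete sets, of the enlarged graph. Two such methods are studied here, always with $k\ge3$. The $B_k$ method supplies the missing line whenever $k+2$ points lack only one. The $\kappa_k$ method completes every $k$-point-connected subgraph.

Day [6] observed that these methods may form a cluster $Q$ that they would not form from the induced subgraph $\langle G|Q\rangle$ alone. He called such a cluster *specious*, and gave three kinds of example. First, a specious cluster may contain all but three of the points, and he showed this to be best possible. Second, it may lie far from a line on which its formation depends. Third, it may be an *independent cluster*: a cluster with at least two points, no two of which are adjacent in $G$. This paper asks how far the last two examples can be improved.

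Let $s(m,\rho)$ be the least number of points outside $Q$, taken over all graphs in which the method $\rho$ forms an independent cluster $Q$ with $m$ points. Day's construction gives
$$s(m,\rho)\le km(m-1)/2$$
for both methods. I know of no later improvement. If this were the true order of growth, an independent cluster could hold only a vanishing share of a large data set. Table 1 shows that the growth is in fact linear. Throughout, $O(1)$ denotes a quantity bounded independently of $m$, with a bound that may depend on $k$ and $\varepsilon$.

**TABLE 1.** Points Needed Outside an Independent Cluster with $m>k$ Points

| Method $\rho$ | $s(m,\rho)$ | Largest limiting share of all points |
|---|---|---|
| $\kappa_3$ | $3\lceil 3m/2\rceil$ | $2/11$ |
| $\kappa_k$, $k\ge4$ | $2km/(k-1)+O(1)$ | $(k-1)/(3k-1)$ |
| $B_3$ | $9m-18$ | $1/10$ |
| $B_4$ | $16m/3+O(1)$ | $3/19$ |
| $B_k$, $k\ge k_0(\varepsilon)$ | between $m$ and $(3/2+\varepsilon)m+O(1)$ | between $2/5-\varepsilon$ and $1/2$ |

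The comparison between the methods reverses as $k$ grows. Every line added by $B_k$ is also added by $\kappa_k$, and for $k=3,4$ the more cautious $B_k$ method needs about twice as many outside points. For large $k$ it needs fewer, and its independent clusters can pass the share $1/3$, which those of $\kappa_k$ with more than $k$ points never reach.

The $B_k$ transformation is known in combinatorics as $K_{k+2}$-bootstrap percolation [2, 3]. That literature, surveyed in [8], mainly concerns running times, random initial graphs, and sparse graphs that become complete. Dubin and Peled [7] recently described the structure of the sparsest such graphs. The present problem has a further constraint: the outside points must make $Q$ complete without any of them joining it. Independent sets also occur among the examples of $k$-blocks given by Carmesin et al. [5], but there connectivity is measured by paths in the whole graph.

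Section 2 gives the elementary bounds. The $\kappa_k$ methods are treated in Sec. 3 and the $B_k$ methods in Sec. 4. Section 5 contains the construction for large $k$. In Sec. 6, Day's $kd+3$ points for a $B_k$ cluster affected at distance $d$ are reduced to the exact minimum, which is about $(k+2)d/2$.

## 2. CLOSED GRAPHS AND GENERATING FAMILIES

A *witness* for two points is a complete set of $k$ other points, each adjacent to both. A graph is *$B_k$-closed* if no two nonadjacent points have a witness.

A graph is *$k$-connected* if it has more than $k$ points and stays connected when fewer than $k$ are removed. A maximal $k$-connected subgraph is a *$k$-component*. A graph is *$\kappa_k$-closed* if all its $k$-components are complete. These are then exactly its cliques with more than $k$ points. Since $K_{k+2}$ less one line is $k$-connected, every $\kappa_k$-closed graph is $B_k$-closed.

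For $\rho\in\{B_k,\kappa_k\}$, the *$\rho$-closure* of $G$ is the least $\rho$-closed graph on the same points that contains $G$, and $\rho(G)$ is the set of its cliques. To make an *attachment* at a set $S$ is to add $k$ new points, adjacent to one another, to every point of $S$, and to nothing else. After an attachment, $S$ is complete in either closure. Three facts will be used for both methods.

(C1) Induced subgraphs of a closed graph are closed.

(C2) In a closed graph, a point with $k$ neighbors in a complete set is adjacent to all other points of that set. Hence a point outside a clique has at most $k-1$ neighbors in it.

(C3) A closed graph stays closed after an attachment at a complete set $S$ with at most $k-1$ points.

The first is immediate. For the second, the $k$ neighbors form a witness. For the third, a $k$-connected subgraph containing a new point cannot extend beyond $S$ and the new points.

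A family $\mathcal S$ of subsets of $Q$, with repetitions allowed and at most $k-1$ points in each member, defines a graph on $Q$: two points are adjacent if some member contains both. Call $\mathcal S$ *$\rho$-generating* if the $\rho$-closure of this graph is complete.

**THEOREM 1**

*Let $\rho\in\{B_k,\kappa_k\}$. An independent cluster with $m$ points has at least $km/(k-1)$ points outside it. If $m\ge k$ and $\mathcal S$ is a $\rho$-generating family on $m$ points, then $s(m,\rho)\le k|\mathcal S|$.*

*Proof.* A point of degree less than $k$ never gains a line. Thus every point of an independent cluster $Q$ has at least $k$ neighbors outside $Q$. By (C2), each outside point has at most $k-1$ neighbors in $Q$. This gives the first assertion.

For the second, start with an independent set $Q$ and make an attachment at each member of $\mathcal S$. By (C1), $Q$ is complete in the closure. By (C3), no other lines are added. Each outside point has fewer than $m$ neighbors in $Q$, so $Q$ is a clique of the closure. ∎

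Day's example is the case in which $\mathcal S$ consists of all pairs.

## 3. INDEPENDENT CLUSTERS FORMED BY THE $\kappa_k$ METHODS

Different $k$-components may share outside points, so a lower bound must allow for their overlap. The following inequality does this. Its proof is the familiar induction on separating sets; compare Matula's count of $k$-components [14].

**THEOREM 2**

*If $C_1,\dots,C_r$ are the point sets of distinct $k$-components of a graph with $p\ge k$ points, then*
$$\sum_i(|C_i|-k+1)\le p-k+1 .$$

*Proof.* This is clear if $p=k$ or if the graph is $k$-connected. Otherwise the point set is a union of proper subsets $P_1,P_2$ with $|P_1\cap P_2|=k-1$ and with no line between $P_1\setminus P_2$ and $P_2\setminus P_1$. Each $C_i$ lies in one of these sets and is a $k$-component there. Apply induction to both sets and add the inequalities. ∎

**THEOREM 3**

*Let $m>k$. If $k=3$, then $s(m,\kappa_3)=3\lceil3m/2\rceil$. If $k\ge4$, then*
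$$\frac{2km}{k-1}\le s(m,\kappa_k)\le\frac{2km}{k-1}+O(1),$$
*and the lower bound is attained whenever $k-1$ divides $m$ and $m\ge k(k-1)$.*

*Proof.* Let $Q\in\kappa_k(G)$ be independent, with $m$ points inside and $n$ outside. Let $H$ be the closure of $G$, and obtain $H_0$ from $H$ by deleting the lines within $Q$. Since $H_0$ contains $G$, its closure is $H$.

We restore the deleted lines in steps. If $H_{i-1}\ne H$, choose a set $D_i$ that induces a $k$-connected, noncomplete subgraph of $H_{i-1}$. If $D_i\subseteq Q$, put $C_i=D_i$ and call the step *internal*. Otherwise let $C_i$ be the $k$-component of $H$ containing $D_i$, and call the step *external*. In either case, obtain $H_i$ by completing $C_i$.

Suppose there are $r$ external steps. Their sets $C_i$ are distinct $k$-components of $H$ other than $Q$, and by (C2) each meets $Q$ in at most $k-1$ points. Since $Q$ is also a $k$-component, Theorem 2 gives
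$$n\ge\sum_{i\ \mathrm{external}}(|C_i|-k+1).\tag{1}$$

An external step gives a point of $Q$ at most $k-2$ new neighbors. That point needs $k$ neighbors in $Q$ before it can take part in an internal step, and it has $m-1\ge k$ such neighbors at the end. It therefore takes part in at least two steps, and its first two steps are external. When $k=3$ the same holds with three steps in place of two.

For $k=3$ it follows that $2r\ge3m$. A noncomplete 3-connected graph has at least five points, so (1) gives $n\ge3r\ge3\lceil3m/2\rceil$.

For general $k$, call a point of $C_i\cap Q$ *fresh* at step $i$ if it lies in at most one of $C_1,\dots,C_{i-1}$. Let $a_i$ be the number of fresh points. Then $a_i\le k-1$ at each external step, and these numbers sum to $2m$. We claim that
$$|C_i|\ge a_i+k\qquad\text{at each external step.}\tag{2}$$

This is clear if $D_i$ contains no fresh point. Otherwise choose a fresh $v\in D_i$, and let $S$ consist of $v$ and its neighbors in $\langle H_{i-1}|Q\rangle$. Either $S=\{v\}$, or $S=C_l\cap Q$ for the only earlier step $l$ involving $v$. In both cases $S$ is complete in $H_{i-1}$, and no fresh point of $S$ has a neighbor there in $Q\setminus S$.

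Let $X$ be the set of fresh points of $D_i\cap S$, and let $X'=(D_i\cap Q)\setminus S$. The set $X$ contains $v$. The set $X'$ is nonempty, because $D_i$ lacks a line and every missing line lies within $Q$. No line of $H_{i-1}$ joins $X$ to $X'$. Hence $D_i\setminus(X\cup X')$ has at least $k$ points. None of them is fresh, which proves (2).

Now (1) and (2) give
$$n\ge 2m+r\ge 2m+\frac{2m}{k-1}=\frac{2km}{k-1}.$$

For the upper bounds we use Theorem 1. When $k=3$, take for $\mathcal S$ the lines of a 3-connected graph with $m$ points and $\lceil3m/2\rceil$ lines. Harary [10] showed that one exists for every $m\ge4$.

Let $k\ge4$, put $d=k-1$, and suppose $m=dN$ with $N\ge k$. Take $Q=\mathbb Z_N\times\{0,\dots,d-1\}$. Let $\mathcal S$ consist of the $N$ *rows* $\{(i,j):0\le j<d\}$ and the $N$ *diagonals* $\{(i+j,j):0\le j<d\}$. Since $k|\mathcal S|=2km/(k-1)$, it suffices to show that the graph of $\mathcal S$ stays connected when at most $d$ points are removed.

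Consecutive rows are joined by the $d-1$ disjoint lines from $(i,j)$ to $(i+1,j+1)$. Call the pair of rows *broken* if each of these lines loses an endpoint. Since $2(d-1)>d$, any two broken pairs share a row. As $N\ge4$, some row $R$ belongs to every broken pair. The surviving points of the other rows therefore lie in one component.

If $R$ has $t\ge1$ surviving points, then at most $t$ points outside $R$ were removed. The diagonals through these survivors contain $t(d-1)>t$ points outside $R$. So the survivors of $R$ lie in the same component as the others.

For other large $m$, use the greatest multiple of $k-1$ below $m$, and pair each remaining point with $k$ old points. By (C2) the family is still generating. ∎

## 4. INDEPENDENT CLUSTERS FORMED BY THE $B_k$ METHODS

The lower bound for $B_k$ rests on the weak saturation theorem for complete graphs. The same formula appears as Theorem 5 of [6]. I rely on the published algebraic proofs.

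**THEOREM 4** (Lovász [13], Frankl [9], Kalai [12], Alon [1])

*Let $0\le j\le m$. Suppose that lines are added one at a time to a graph on $m$ points, and that each lies in a complete subgraph on $j+2$ points as soon as it is added. Then at most $\binom{m-j}{2}$ lines are added.*

The case $j=0$ is trivial. The bound on the number of such lines remains valid when other lines are added between them, since the other lines may be put in at the start. We apply it to the cluster itself and, for every $j$, to the neighborhood of each outside point. Put
$$\sigma_k=\sum_{t=3}^k\frac{t-2}{t}.$$

**THEOREM 5**

*Let $Q\in B_k(G)$ have $m\ge k$ points. If $\langle G|Q\rangle$ has $q$ lines and $G$ has $n$ points outside $Q$, then*
$$q+\sigma_k n\ge km-\frac{k(k+1)}2 .$$
*When $k=4$, the coefficient $\sigma_4=5/6$ may be replaced by $3/4$.*

*Proof.* Form the closure $H$ by adding one line at a time. For each added line $x$, fix a witness $W(x)$ that is available when $x$ is added. Call an added line within $Q$ *imported* if $t(x)=|W(x)\setminus Q|$ is positive. By Theorem 4, at most $\binom{m-k}2$ added lines within $Q$ are not imported. The number of imported lines is thus at least
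$$\binom m2-\binom{m-k}2-q=km-\frac{k(k+1)}2-q .$$

Let each imported line $x$ charge $1/t(x)$ to each point of $W(x)\setminus Q$. The total charge is the number of imported lines.

Fix an outside point $v$, and let $S$ be its set of neighbors in $Q$ in the graph $H$. Then $|S|\le k-1$. For $1\le t\le k$, let $N_t$ count the lines $x$ that charge $v$ and have $t(x)\le t$. Each of these lies in $S$ and has at least $k-t$ witness points in $S$. Theorem 4 gives $N_t\le\binom{t-1}2$. The charge on $v$ is therefore
$$\frac{N_k}{k}+\sum_{t=1}^{k-1}N_t\left(\frac1t-\frac1{t+1}\right)\le\sum_{t=3}^k\frac1t\left[\binom{t-1}2-\binom{t-2}2\right]=\sigma_k .$$
This proves the first assertion.

Let $k=4$. Since $N_2=0$, every $t(x)$ is 3 or 4. Let $V_S$ be the set of outside points whose neighborhood in $Q$, in the graph $H$, is exactly $S$. We show that $V_S$ receives total charge at most $3|V_S|/4$. At most three lines charge it, so this is clear if $|V_S|\ge4$ or if all these lines have $t(x)=4$.

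In the remaining case $S=\{a,b,c\}$, $|V_S|=3$, and one line, say $ab$, has witness $V_S\cup\{c\}$. Then $ab$ is the last line of $S$ to appear.

Suppose that $ac$ charges two points of $V_S$. Its witness cannot contain $b$, so it consists of four outside points. In $H$, the point $b$ is adjacent to $a$, to $c$, and to two of those four. By (C2) it is adjacent to all four, contrary to $|V_S|=3$. The same argument applies to $bc$. The charge on $V_S$ is thus at most $1+\frac13+\frac13<\frac94$. ∎

**THEOREM 6**

*On $m\ge k$ points there is a $B_k$-generating family $\mathcal S$ with*
$$s(m,B_k)\le k|\mathcal S|\le\frac{2k^2m}{(k-1)(k-2)}+O(1).$$
*Moreover, $s(m,B_3)=9m-18$ for all $m\ge3$, and $s(m,B_4)=16m/3+O(1)$.*

*Proof.* We enlarge a collection of sets one point at a time. Begin with $3k^3$ *growing sets* of each size $1,\dots,k-2$, all pairwise disjoint. Also put into $\mathcal S$ every pair of the points used so far. These pairs will not grow.

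Each new point is inserted into pairwise disjoint growing sets whose sizes total $k$. It then has $k$ earlier neighbors, so by (C2) the family remains generating. Points are added in rounds, each consisting of three operations.

(a) Add two points, inserting each into $k$ sets of size 1.

(b) For each $j=2,\dots,k-2$, add $k$ points, inserting each into one set of size $j$ and one of size $k-j$.

(c) Start $2k$ new growing sets, namely $k$ singleton copies of each point from (a).

During a round, each size from 1 to $k-2$ loses $2k$ sets and gains $2k$ sets. So at least $3k^3-2k\ge2k^3$ sets of each such size are always present. Every point lies in at most $2k$ growing sets, and hence a growing set meets at most $2k(k-1)$ of them. The at most $k$ disjoint sets needed for a new point can therefore be chosen greedily.

A round adds $2+k(k-3)=(k-1)(k-2)$ points and $2k$ sets. Stopping at $m$ points gives the bound. If $m$ is smaller than the initial number of points, use all pairs.

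For $k=3$, start with a triangle and join each further point to three earlier ones. The $3m-6$ lines form a generating family, so $s(m,B_3)\le9m-18$. Theorem 5 with $q=0$ gives the reverse inequality. It also gives $s(m,B_4)\ge(16m-40)/3$, which matches the general upper bound to within $O(1)$. ∎

## 5. LARGER INDEPENDENT CLUSTERS WHEN $k$ IS LARGE

The coefficient in Theorem 6 is exact for $k=3,4$. It tends to 2 as $k$ grows, as does the exact coefficient for $\kappa_k$. Nevertheless it is not the right coefficient for $B_k$ in general.

**THEOREM 7**

*For every $\varepsilon>0$ there is a $k_0$ such that, for each $k\ge k_0$,*
$$s(m,B_k)\le\left(\tfrac32+\varepsilon\right)m+O(1).$$

The idea is to arrange $Q$ around a circle and to supply its lines in order of length. The witness for a line contains points of $Q$ lying between its endpoints, so longer lines need fewer outside points. About $m$ outside points, the sets $Z$ below, provide nearly all the rest of each witness. Another $m/2$ or so, the sets $Y$, replace a few of these and keep the resulting cliques from merging. All other outside points are negligible in number.

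*Proof.* Fix an integer $u\ge\max\{4,12/\varepsilon\}$, and put
$$y=u,\qquad z=2u-1,\qquad L=u^2,\qquad D=L-u,$$
$$h=\left\lfloor\frac{k-2y-1}{(L+1)z}\right\rfloor,\qquad b=hz,\qquad r=k-(L+1)b+2(z-y).$$
Then $0<r\le(L+3)z$, and $h$ tends to infinity with $k$. Take $k$ so large that
$$(L+1)b+2y<k\le(L+2)b,\qquad h\ge uL(L+3)z^2.\tag{3}$$
Let $N$ be the greatest multiple of $u$ with $Nb\le m$. We may assume that $N\ge2uL$, since smaller values of $m$ are absorbed in the term $O(1)$.

*The graph $H$.* Begin with a complete set $Q$ of $m$ points. Choose in it disjoint *blocks* $Q_0,\dots,Q_{N-1}$ of $b$ points each. Block indices are read modulo $N$. Divide each $Q_i$ into cells $Q_{i,1},\dots,Q_{i,h}$, and number the points of each cell from 1 to $z$. Write $Q_i^f$ for the set of points of $Q_i$ numbered $f$.

We add the following disjoint complete sets. The only other lines are those specified.

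(H1) For each $i$ and each $1\le\alpha\le h$, add $Z_{i,\alpha}$ with $z$ points and $Y_{i,\alpha}$ with $y$ points. Put
$$Z_i=\bigcup_\alpha Z_{i,\alpha},\qquad O_i=Z_i\cup\bigcup_\alpha Y_{i,\alpha}.$$
Make $Z_i$ complete, and join $Y_{i,\alpha}$ to $Z_i\setminus Z_{i,\alpha}$. Join $O_i$ to $O_{i+1},\dots,O_{i+L-1}$. Join $O_i$ to $Q_i,\dots,Q_{i+L}$, except that $Z_{i,\alpha}$ has no lines to $Q_{i,\alpha}\cup Q_{i+L,\alpha}$.

(H2) For each index $a$ divisible by $u$, add $A_a$ with $b$ points. Join it to every $O_i$ and to $Q_a,\dots,Q_{a+L-1}$.

(H3) For $0\le i<N$, $i<j\le i+D$ and $1\le f,g\le z$, add a set $R=R(i,j,f,g)$ with $r$ points. With $a=u\lfloor i/u\rfloor$, put
$$U=R\cup A_a\cup\bigcup_{i<l<j}Q_l\cup\bigcup_{j-L<l<i}Z_l,$$
$$F=O_i\cup Q_i^f,\qquad F'=O_{j-L}\cup Q_j^g .$$
Join $R$ to the rest of $U\cup F\cup F'$.

(H4) Put $V_j=\bigcup_{j-L<l<j}Z_l$. For $0\le c<N/u$, add $E_c$ with $k-(L-1)b$ points. Join it to $Q_j\cup V_j$ for each of the $u$ indices $j\equiv c\pmod{N/u}$.

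In (H3) we have $a\le i<j\le a+L-1$ and $0<i-(j-L)<L$. It follows from (H1) and (H2) that $U$ is complete, and that $U$, $F$ and $F'$ are completely joined to one another. Also
$$|U|=r+(L-1)b.\tag{4}$$
Each outside point has at most $(L+1)b<k$ neighbors in $Q$.

*Complete sets avoiding the points of (H3) and (H4).* Let $C$ be such a set, not contained in $Q$. We show that $|C|<k$. The set $C$ meets at most one $A_a$. If it meets no $O_l$, then $|C|\le(L+1)b<k$.

Otherwise, the indices $l$ for which $C$ meets $O_l$ are pairwise at circular distance less than $L$. Since $N\ge3L$, we may represent them by integers with least value $e$ and greatest value $e'<e+L$. Then
$$C\cap Q\subseteq Q_{e'}\cup\dots\cup Q_{e+L}.$$
For each $l$, the set $C$ meets at most one $Y_{l,\alpha}$. If it meets $Z_{l,\alpha}$, it misses $Y_{l,\alpha}$, $Q_{l,\alpha}$ and $Q_{l+L,\alpha}$. Hence
$$|C\cap O_l|\le b,\qquad |C\cap(O_l\cup Q_l)|\le b+y,\qquad |C\cap(O_l\cup Q_{l+L})|\le b+y .$$

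Suppose that $e<e'$. Among the $L+2$ sets $O_e,\dots,O_{e'},Q_{e'},\dots,Q_{e+L}$, pair $O_e$ with $Q_{e+L}$ and $O_{e'}$ with $Q_{e'}$. Allowing $b$ points for a set $A_a$, we get
$$|C|\le2(b+y)+(L-2)b+b<k.$$

Suppose that $e=e'$. If $C$ meets no $A_a$, then $|C|\le(b+y)+Lb<k$. If it meets some $A_a$, then it misses one of $Q_e$ and $Q_{e+L}$. Pairing the other with $O_e$ gives the same bound.

*The graph $H$ is $B_k$-closed.* Suppose that nonadjacent points $v,w$ have a witness $W$. One of them lies outside $Q$ and has fewer than $k$ neighbors in $Q$, so $W\not\subseteq Q$. By the preceding bound, $W$ meets a set $E_c$ or a set $R$.

Suppose that $W$ meets $E_c$. Then $v$, $w$ and $W$ lie in the union of $E_c$ and its $u$ sets $Q_j\cup V_j$. Each $Q_j\cup V_j$ is complete. The indices $j$ are at least $2L$ apart, so no line joins $V_j$ to $Q_{j'}\cup V_{j'}$ for $j'\ne j$. We may therefore assume that $v\in V_j$ and $w\in Q_{j'}\cup V_{j'}$ with $j'\ne j$. This forces $W\subseteq E_c\cup Q_j$, a set with only $k-(L-2)b$ points, which is impossible.

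Suppose that $W$ meets $R=R(i,j,f,g)$. Then $v$, $w$ and $W$ lie in $U\cup F\cup F'$, with $v$ and $w$ both in $F$ or both in $F'$. These two sets induce isomorphic graphs, so assume the former.

The set $F$ has $h$ *parts* $Z_{i,\alpha}\cup Y_{i,\alpha}\cup\{q_\alpha\}$, where $q_\alpha$ is the point of $Q_{i,\alpha}$ numbered $f$. A complete set meets such a part either within $Z_{i,\alpha}$ or within $Y_{i,\alpha}\cup\{q_\alpha\}$, and so in at most $z$ points. In the same way, $|W\cap F'|\le b$. Up to symmetry, there are two kinds of nonadjacent pair in $F$.

(i) $v\in Z_{i,\alpha}$ and $w\in Y_{i,\alpha}\cup\{q_\alpha\}$. Then $W$ misses part $\alpha$.

(ii) $v\in Y_{i,\alpha}$ and $w\in Y_{i,\beta}$ with $\alpha\ne\beta$. Then $W$ contains at most $q_\alpha$ and $q_\beta$ from these two parts.

In either case $|W\cap F|\le b-z$. By (4),
$$|W|\le r+(L+1)b-z=k+z-2y=k-1,$$
a contradiction. Thus $H$ is closed.

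*The graph $G$.* Let $Q^*$ consist of the blocks $Q_0,\dots,Q_{D-1}$, all blocks with index congruent to 0 or 1 modulo $u$, and the points of $Q$ in no block. Then $k\le|Q^*|\le2m/u+O(1)$.

Since $k\ge9$, Theorem 6 gives a $B_k$-generating family $\mathcal S$ on $Q^*$ with $k|\mathcal S|\le3|Q^*|+O(1)$. Obtain $H'$ from $H$ by making an attachment at each member of $\mathcal S$. By (C3), $H'$ is closed. Every outside point still has fewer than $k$ neighbors in $Q$, so $Q$ is a clique of $H'$.

Let $G$ be $H'$ with all lines within $Q$ deleted. Its closure $\overline G$ is contained in $H'$. To prove that $Q\in B_k(G)$, it remains to show that $Q$ is complete in $\overline G$.

*Recovery of the lines of $Q$.* Any two points of $Q_j$ have the witness $V_j\cup E_c$ in $G$, where $c\equiv j\pmod{N/u}$. So each block is complete in $\overline G$.

Next we show, by induction on $j-i$, that $Q_i$ is completely joined to $Q_j$ in $\overline G$ for $0<j-i\le D$. Let $v\in Q_{i,\alpha}$ have number $f$, and let $w\in Q_{j,\beta}$ have number $g$. With $U$ as in (H3), put
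$$W=U\cup(Z_i\setminus Z_{i,\alpha})\cup Y_{i,\alpha}\cup(Z_{j-L}\setminus Z_{j-L,\beta})\cup Y_{j-L,\beta}.$$
Then $W\cup\{v,w\}$ is complete in $H$, and
$$|W|=r+(L-1)b+2(b-z+y)=k.$$
Apart from $vw$, each line of this set within $Q$ joins blocks whose indices differ by less than $j-i$. Thus $W$ is a witness in $\overline G$, and $vw$ is a line of $\overline G$.

The attachments make $Q^*$ complete in $\overline G$. Take $j=D,\dots,N-1$ in turn, and suppose that $Q^*\cup Q_0\cup\dots\cup Q_{j-1}$ is complete. A point of $Q_j\setminus Q^*$ is adjacent to the $D$ preceding blocks. It is also adjacent to the $D$ following blocks, at least $2D/u=2(u-1)$ of which lie in $Q^*$. Its number of neighbors in the complete set is therefore at least
$$(D+2u-2)b=(L+u-2)b\ge(L+2)b\ge k .$$
By (C2), the complete set extends to include $Q_j$. Hence $Q$ is complete in $\overline G$, and it is an independent cluster of $G$.

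*The number of outside points.* The sets in (H1) contain
$$(1+y/z)Nb\le(3/2+1/u)m$$
points. Those in (H2) contain at most $m/u$. By (3), those in (H3) contain $NDz^2r\le mL(L+3)z^2/h\le m/u$, and those in (H4) contain at most $3m/u$. The attachments contain at most $6m/u+O(1)$. The total is at most $(3/2+12/u)m+O(1)$, as required. ∎

The lower coefficient $k/\sigma_k$ supplied by Theorem 5 tends to 1 as $k$ grows. I have not determined whether $3/2$ can be lowered, nor the exact coefficient for any $B_k$ with $k\ge5$.

## 6. CLUSTERS AFFECTED BY DISTANT LINES

A line $x$ of $G$ *affects* $Q\in B_k(G)$ if $Q\notin B_k(G-x)$. Equivalently, $Q$ is not complete in the closure of $G-x$. The distance from $x$ to $Q$ is the least distance in $G$ from an endpoint of $x$ to a point of $Q$. A cluster affected at positive distance is specious. Day [6] obtained distance $d$ with $kd+3$ points. The optimal construction below supplies one missing line after another, as do his example and the chains of Bollobás et al. [4].

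**THEOREM 8**

*Let $d\ge1$. The least number of points in a graph having a $B_k$ cluster affected by a line at distance $d$ is*
$$\frac{(k+2)d}{2}+3\quad\text{for even }d,\qquad\frac{(k+2)(d+1)}2+1\quad\text{for odd }d.$$

*Proof.* For the construction, take layers $L_0,\dots,L_d$ and join consecutive layers completely. An even layer consists of two nonadjacent points. An odd layer induces $K_k$ less one line. Thus each $L_i$ lacks exactly one line $x_i$. Add a point $w$ adjacent to the endpoints of $x_d$, and let $Q$ consist of these three points. Finally add the line $x=x_0$. The resulting graph $G$ has the stated number of points, and $x$ is at distance $d$ from $Q$.

The graph $G-x$ has no complete set of $k+1$ points. It is therefore closed, and $Q$ is not complete in it. In $G$, any two consecutive layers have $k+2$ points, so $x_1,\dots,x_d$ are added in succession. The point $w$ has degree $2<k$ and never gains a line. Hence $Q\in B_k(G)$, and $x$ affects $Q$.

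Conversely, let $x$ affect $Q\in B_k(G)$ at distance $d$. We may assume that $G$ is connected. Let $L_i$ be the set of points at distance $i$ from the endpoints of $x$, so that $|L_0|=2$. Write $L_{\le i}$, $L_{>i}$ and $L_{\ge i}$ for the corresponding unions of layers. The cluster $Q$ contains an added line, and every added line lies in a larger complete set. Thus $|Q|\ge3$.

Each of $L_1,\dots,L_d$ has at least two points. For if $|L_i|=1$, then the union of the closures of $\langle G|L_{\le i}\rangle$ and $\langle G|L_{\ge i}\rangle$ is closed. The set $Q$ would then be complete in the second closure, which does not depend on $x$.

For $0\le i<d$, add to $G$ the lines of the closures of $\langle G|L_{\le i}\rangle$ and $\langle G|L_{>i}\rangle$. The result is not closed, since otherwise $Q$ would again become complete without $x$. So it has a set $T$ of $k+2$ points lacking exactly one line, and $T$ meets both of the *sides* $L_{\le i}$ and $L_{>i}$.

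Suppose that some $v\in T$ lies outside $L_i\cup L_{i+1}$. Then $v$ has no neighbor on the opposite side. Hence $T$ has only one point on that side, and this point has $k$ neighbors on the side of $v$. Whichever of $L_i,L_{i+1}$ lies on the side of $v$ thus has at least $k$ points, and the other has at least two. Whether or not such a $v$ exists, we conclude that
$$|L_i|+|L_{i+1}|\ge k+2\qquad(0\le i<d).\tag{5}$$

Suppose that $|L_{\ge d-1}|=k+2$. By (5) there is no layer after $L_d$, so $Q\subseteq L_d$ and $|L_{d-1}|\le k-1$. The preceding argument with $i=d-1$ now forces $T=L_{d-1}\cup L_d$. This set is complete in the closure of $G$ and properly contains $Q$, a contradiction. Therefore
$$|L_{\ge d-1}|\ge k+3.\tag{6}$$

For odd $d$, add (6) to the inequalities (5) for even $i<d-1$. For even $d$, add (6) and $|L_0|=2$ to the inequalities (5) for odd $i<d-1$. This gives the stated bounds. ∎
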